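\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dn}{{\downarrow}}
\newcommand{\below}{\trianglelefteq}

\begin{document}
\title[Strategy-proofness in geometric interval spaces]{Strategy-proofness and single peakedness in arbitrary metric and geometric interval spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Outcomes are taken to form a geometric interval space, a class that contains all metric spaces, connected graphs and distributive lattices, finite or not. Voters may hold any total preorder that improves strictly towards its top. Every such space is a subdirect product of irreducible ones. It is shown that an onto social choice function is strategy-proof if and only if it depends on tops only and decides each irreducible factor separately in one of three ways: by a \emph{dictator}; by the meet of the proposals of a fixed \emph{oligarchy}, in one of the at most two semilattice orders compatible with the factor; or, if the factor has two points, by a \emph{committee}. For finite graphs the Graham--Winkler factors can be used. The onto coalitionally strategy-proof functions are characterized as well, and an anonymous one exists precisely when the space is a tree. Individual and coalitional strategy-proofness of tops-only rules agree on all subspaces precisely when one four-point configuration is absent.
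\end{abstract}

\maketitle

\section{Introduction}

A group that selects a public outcome from its members' reports can trust the result only if misreporting does not pay. By the Gibbard--Satterthwaite theorem this calls for a restriction on preferences, and the usual one is single peakedness. The voters agree on which outcomes lie \emph{between} which, and each gains when the outcome moves towards her favourite. Every betweenness relation thus poses two questions:

\smallskip
$(i)$ \emph{which procedures can no single voter manipulate?}

$(ii)$ \emph{which of those can no coalition manipulate?}
\smallskip

Moulin (1980) answered them for chains, and Danilov (1994) for trees. Savaglio and Vannucci (2014) answered $(i)$ for tops-only rules on bounded distributive lattices, where the strategy-proof rules are the lattice polynomials. They also showed that $(ii)$ has a different answer outside chains, and asked how much of their analysis extends to median algebras. Nehring and Puppe (2007) answered $(i)$ for onto rules on finite property spaces.

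All those outcome spaces embed in a Boolean cube together with their betweenness. They come with a list of binary issues, and the analysis shows that the issues must be voted on separately. A typical network has no such embedding. Neither does the set of subspaces of a vector space, nor the set of partitions of a set under the merge--split distance. In these spaces medians may be missing or multiple, and intervals need not be convex.

The present paper addresses both questions in every \emph{geometric interval space}, that is, under three elementary axioms that hold in every metric space. The preference domain consists of all the total preorders that Savaglio and Vannucci call locally strictly unimodal. The results are as follows.

\begin{itemize}
\item Every space splits into irreducible factors, independently of any rule. An onto social choice function is strategy-proof exactly when it is tops-only and acts on each factor as a dictatorship, an oligarchic meet or a binary committee rule (Theorem 1). A factor admits at most two suitable meets, and two only if it is a modular lattice. In particular, majority voting can take place only in two-point factors.

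\item Such a function is coalitionally strategy-proof exactly when a single voter dictates all the factors that have more than two points or that cross another factor (Theorem 2). Hence an anonymous, onto and coalitionally strategy-proof function exists if and only if the space is a tree (Corollary 2).

\item Individual and coalitional strategy-proofness of tops-only rules coincide on all subspaces exactly when the space has no \emph{kite}, a configuration of four points (Theorem 3).

\item For a finite connected graph one may use the canonical factors of Graham and Winkler (1985). An onto strategy-proof rule is then coalitionally strategy-proof exactly when the outcome can always be reached from one fixed voter's top by crossing bridges only (Theorem 4).
\end{itemize}

The main step concerns two voters. An onto strategy-proof rule for two voters turns out to be an associative operation, and its semigroup structure splits the betweenness relation itself into three parts. On an irreducible factor one part must carry the whole relation. Applied to each division of the voters into two like-minded groups, this fact leads to the classification.

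Section 2 illustrates the scope of the setting. Section 3 contains the model and the results, and Section 4 works out some examples. Section 5 discusses earlier work. The proofs are in Appendix 1, except for those on graphs, which are in Appendix 2.

\section{Which betweenness, and why go beyond distributive lattices?}

The only substantial assumption to be made is that journeys can be subdivided. If $y$ is on the way from $w$ to $z$, and $x$ is on the way from $w$ to $y$, then $w,x,y,z$ are met in that order. This holds in any metric space, where $y$ is between $x$ and $z$ if $d(x,y)+d(y,z)=d(x,z)$. It covers the following problems.

\begin{example}[Binary issues]
In a distributive lattice, $y$ is between $x$ and $z$ if $x\wedge z\leqslant y\leqslant x\vee z$. Subsets inherit this relation. They include median algebras and the property spaces of Nehring and Puppe (2007).
\end{example}

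\begin{example}[Location]
A facility is to be placed at a vertex of a connected graph with the shortest-path distance, or at a point of a continuous metric space.
\end{example}

\begin{example}[Choice of a subspace]
A committee selects a subspace of a finite-dimensional vector space, such as the span of the assets to be traded or of the variables to be retained in a model. The distance is $d(U,W)=\dim(U+W)-\dim(U\cap W)$.
\end{example}

\begin{example}[Choice of a classification]
A committee selects a partition of a finite set. The distance is the least number of steps needed to turn one partition into another, where a step merges two blocks or splits one block in two.
\end{example}

\section{Model and results}

Let $N=\{1,\dots,n\}$, $n\geq2$, be the set of voters and $X$ a nonempty set of outcomes. We write $[x,y,z]$ for `$y$ lies between $x$ and $z$', and put $I(x,z)=\{y:[x,y,z]\}$.

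\begin{definition}
$X$ is a \textbf{geometric interval space}, henceforth a \textbf{space}, if for all $w,x,y,z\in X$:

(B1) $[x,x,y]$ holds, and $[x,y,z]$ implies $[z,y,x]$;

(B2) $[x,y,x]$ implies $y=x$;

(B3) $[w,x,y]$ and $[w,y,z]$ imply $[w,x,z]$ and $[x,y,z]$.
\end{definition}

The notion is standard (van de Vel (1993)). Every nonempty subset of a space is a space, called a \emph{subspace}. A set is \emph{convex} if it contains $I(x,y)$ whenever it contains $x$ and $y$. We write $[x_0,\dots,x_k]$ if $[x_p,x_q,x_r]$ for all $p\leq q\leq r$.

\begin{definition}
A total preorder $\succcurlyeq$ on $X$ with a unique top $x$ is \textbf{locally strictly unimodal} if $[x,y,z]$ and $y\neq z$ imply $y\succ z$. It is \textbf{unimodal} if $[u,v,w]$ implies that $v\succcurlyeq u$ or $v\succcurlyeq w$. The two sets of preorders are denoted by $S_X$ and $U_X$.
\end{definition}

\begin{claim}
(i) (Insertion) If $[x_0,\dots,x_k]$ and $[x_i,y,x_{i+1}]$, then $[x_0,\dots,x_i,y,x_{i+1},\dots,x_k]$.

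(ii) The relation $y\leqslant_x z$ defined by $[x,y,z]$ is a partial order with least element $x$.

(iii) (Richness) For all $x,y$ there is a linear order in $S_X$ with top $x$ such that $\{z:z\succcurlyeq y\}=I(x,y)$.
\end{claim}

A set $A\subseteq X$ is \textbf{gated} if every $x\in X$ has a \emph{gate} $\gamma_A(x)\in A$ such that $[x,\gamma_A(x),a]$ for all $a\in A$. The gate is unique by Claim 1(ii). A map $g:X\to X$ is the gate map of its range exactly when $[x,g(x),g(y)]$ for all $x,y$.

\begin{claim}
Let $A$ and $B$ be gated, and put $g=\gamma_A$.

(i) $A$ is convex and $g$ fixes its points.

(ii) If $A\cap B\neq\varnothing$, then $A\cap B$ is gated and $\gamma_A\gamma_B=\gamma_B\gamma_A=\gamma_{A\cap B}$.

(iii) Let $[x,y,z]$. If one of $x,y,z$ is in $A$, or if $[g(x),x,z]$, then $[g(x),g(y),g(z)]$.
\end{claim}

\begin{definition}
A \textbf{social choice function} is a map $F:S_X^N\to X$. It is \textbf{sovereign} if it is onto, and \textbf{anonymous} if it is invariant under permutations of the voters. It is \textbf{coalitionally strategy-proof} if no nonempty coalition can, at any profile, change its reports so that all its members are strictly better off. It is \textbf{strategy-proof} if no single voter can do so.
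\end{definition}

A \textbf{voting rule} is a map $f:X^N\to X$. It is identified with the social choice function that applies $f$ to the voters' tops. The domain is $S_X^N$ unless $U_X^N$ is mentioned. The rule is \textbf{idempotent} if $f(a,\dots,a)=a$ for all $a$. It is \textbf{monotonic} if
\[
[x_i,\,f(x),\,f(y_i,x_{-i})]\quad\text{for all }x\in X^N,\ i\in N,\ y_i\in X,
\]
that is, if it is a gate map in each variable. We write $a^S$ when all members of $S$ vote for $a$.

\begin{definition}
A \textbf{morphism} is a map between spaces that preserves betweenness. A \textbf{factorization} of $X$ is a family of surjective morphisms $\pi_j:X\to X_j$, $j\in J$, such that
\[
[x,y,z]\iff[\pi_jx,\pi_jy,\pi_jz]\text{ for all }j\in J .
\]
A space with at least two points is \textbf{irreducible} if in each of its factorizations some $\pi_j$ is an isomorphism.
\end{definition}

By (B2), a factorization identifies $X$ with a subspace of $\prod_jX_j$. The two-point space is irreducible.

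\begin{claim}
Every space has a factorization into irreducible spaces.
\end{claim}

\begin{claim}
Let $f$ be a monotonic voting rule.

(i) $[a,f(a^S,x_{-S}),f(x)]$ for all $a$, $S$ and $x$. Hence merging several voters into one yields a monotonic rule.

(ii) If $[x_i,y_i,f(x)]$ for all $i$, then $f(y)=f(x)$.

(iii) The range $A$ of $f$ is gated, $\gamma_A(a)=f(a^N)$, and $f(x)=f(\gamma_A(x_1),\dots,\gamma_A(x_n))$. In particular, $f$ is sovereign if and only if it is idempotent.

(iv) For each surjective morphism $\pi:X\to X'$ there is a unique rule $f'$ on $X'$ such that $\pi f(x)=f'(\pi x_1,\dots,\pi x_n)$ for all $x$. This \emph{induced} rule is monotonic.
\end{claim}

\begin{definition}
A \textbf{compatible meet} on a space is a semilattice operation $\wedge$ that is monotonic as a rule for two voters. Its order is denoted by $\leqslant$, and $\dn x=\{y:y\leqslant x\}$. A voting rule is

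(a) a \textbf{dictatorship} if $f(x)=x_i$ for a fixed $i$;

(b) an \textbf{oligarchic meet} if $f(x)=\bigwedge_{i\in K}x_i$ for a fixed compatible meet and a fixed $K\subseteq N$ with $|K|\geq2$;

(c) a \textbf{committee rule} if the space is $\{0,1\}$ and $f(x)=1$ exactly when $\{i:x_i=1\}$ belongs to a fixed \emph{committee}, namely a family of coalitions that is closed under supersets and contains $N$ but not $\varnothing$.
\end{definition}

\begin{remark}
A semilattice operation on a metric space is compatible if and only if
\[
d(x,y)=r(x)+r(y)-2r(x\wedge y)
\]
for some real function $r$. Indeed, this formula gives $d(x,x\wedge y)+d(x\wedge y,u)=d(x,u)$ for all $u\leqslant y$. Conversely, under a compatible meet distances add along chains and $[x,x\wedge y,y]$ holds. One may then fix $o$ and put $r(x)=d(x,e)-d(o,e)$ for any $e\leqslant x\wedge o$. These are the metrics associated with semimodularity (Monjardet (1981)).
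\end{remark}

The characterization rests on four lemmas. The first one removes preferences from the problem.

\begin{lemma}
(i) Every sovereign strategy-proof social choice function is a voting rule.

(ii) A voting rule $f$ is strategy-proof if and only if it is monotonic. It is coalitionally strategy-proof if and only if, for all distinct $x,y\in X^N$, some $i$ with $x_i\neq y_i$ satisfies $[x_i,f(x),f(y)]$.

(iii) If all intervals of $X$ are convex, then (ii) also holds on $U_X^N$.
\end{lemma}

The second one is the main step.

\begin{lemma}
For every idempotent monotonic rule for two voters, $X$ has a factorization into three spaces on which the induced rules are, respectively, the first projection, the second projection and a compatible meet.
\end{lemma}

The last two concern compatible meets.

\begin{lemma}
Let $\wedge$ be a compatible meet such that any two points with a common upper bound have a join, and this join lies between them. Then
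\begin{equation}\label{form}
[u,v,w]\iff u\wedge w\leqslant v\ \text{ and }\ v=(u\wedge v)\vee(v\wedge w).
\end{equation}
If in addition each lattice $\dn x$ is distributive, then $X$ has a factorization into two-point spaces.
\end{lemma}

A compatible meet that satisfies all the hypotheses of Lemma 3 will be called \emph{distributive}.

\begin{lemma}
If $\wedge$ and $\sqcap$ are compatible meets on a space, then $x\sqcap(x\wedge y)=x\wedge(x\sqcap y)$, and this operation is idempotent and monotonic.
\end{lemma}

Question $(i)$ can now be answered.

\begin{theorem}
Let $(\pi_j:X\to X_j)_{j\in J}$ be any factorization of a space $X$ into irreducible spaces, and let $F:S_X^N\to X$ be a social choice function. The following statements are equivalent:

(i) $F$ is sovereign and strategy-proof;

(ii) $F$ is an idempotent monotonic voting rule;

(iii) $F$ is a voting rule $f$ such that
\begin{equation}\label{split}
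\pi_jf(x)=f_j(\pi_jx_1,\dots,\pi_jx_n)\quad\text{for all }j\in J\text{ and }x\in X^N,
\end{equation}
where each $f_j$ is a dictatorship, an oligarchic meet or a committee rule.

Moreover, an irreducible space has at most two compatible meets. If it has two, they are the meet and the join of a modular lattice, and its betweenness is given by \eqref{form}.
\end{theorem}

Thus an irreducible space with more than two points carries exactly $n$, $2^n-1$ or $2^{n+1}-2-n$ sovereign strategy-proof functions, according as it has zero, one or two compatible meets.

\begin{remark}
Voting rules that are not sovereign reduce to sovereign ones. By Claim 4(iii), a strategy-proof voting rule replaces each vote by its gate in a gated set $A$ and then applies a sovereign strategy-proof rule on $A$. For $z,w\in A$, insertion shows that $[\gamma_A(x),z,w]$ implies $[x,z,w]$. By Lemma 1, therefore, every such composite is strategy-proof, and it is coalitionally strategy-proof exactly when the rule on $A$ is.
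\end{remark}

Call a family $(f_j)$ of rules as in Theorem 1(iii) \emph{feasible} if \eqref{split} always has a solution $f(x)\in X$. Every family is feasible when $X=\prod_jX_j$. In the finite case feasibility can be tested by the Intersection Property of Nehring and Puppe (2007), even when $X$ is not a property space.

If $f_j$ is an oligarchic meet, let the \emph{issues} of factor $j$ be the sets $\{u\in X:\pi_ju\geqslant p\}$, $p\in X_j$, and their complements. Otherwise let them be the sets $\{u\in X:\pi_ju=p\}$ and their complements. Issues with different descriptions are counted as different, and they need not be convex. Each issue $H$ has a committee $\mathcal W_H$ such that the outcome of $f_j$ satisfies the condition defining $H$ exactly when $\{i:x_i\in H\}\in\mathcal W_H$.

\begin{corollary}
Let $X$ and $J$ be finite. Then $(f_j)$ is feasible if and only if $S_1\cap\dots\cap S_k\neq\varnothing$ whenever $H_1,\dots,H_k$ is a minimal family of issues with empty intersection and $S_l\in\mathcal W_{H_l}$ for each $l$.
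\end{corollary}

We turn to question $(ii)$. Factors $j$ and $k$ \textbf{cross} if the image of $(\pi_j,\pi_k):X\to X_j\times X_k$ contains a set $\{p,p'\}\times\{q,q'\}$ with $p\neq p'$ and $q\neq q'$.

\begin{theorem}
A sovereign strategy-proof rule, written as in \eqref{split}, is coalitionally strategy-proof if and only if there is a voter who is the dictator of every factor that has more than two points or crosses another factor.
\end{theorem}

A \textbf{kite} consists of points $p,a,b,q$ with $a\neq p\neq b$ such that $[p,a,q]$, $[p,b,q]$ and $[a,p,b]$.

\begin{theorem}
For every space $X$ and every $n\geq2$, the following statements are equivalent:

(i) on each subspace of $X$, every strategy-proof voting rule is coalitionally strategy-proof;

(ii) $X$ contains no kite.
\end{theorem}

A \emph{median} of three points is a point that lies between each two of them. A space is a \textbf{tree} if any three points have a median and each interval $I(x,y)$ is totally ordered by $\leqslant_x$. Chains, graph-theoretic trees and real trees are examples.

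\begin{corollary}
For every $n\geq2$, a space admits an anonymous, sovereign and coalitionally strategy-proof social choice function if and only if it is a tree.
\end{corollary}

\section{A simple example: the diamond, and the spaces that contain it}

Let $X=\{0,a,b,c,1\}$ be the lattice with three pairwise incomparable middle elements, endowed with the distance of its covering graph. The interval $I(a,b)=\{a,0,1,b\}$ is not convex, because $c\in I(0,1)$. So this \emph{diamond} embeds in no Boolean cube.

By Remark 1, both $x_1\wedge x_2$ and $x_1\vee x_2$ are strategy-proof. In contrast with the distributive case, they cannot be combined. The rule $x_1\wedge(x_2\vee x_3)$ selects $a$ at the tops $(a,b,c)$. By voting for $0$, voter 2 obtains $0$, which she strictly prefers because $[b,0,a]$. Theorem 1 shows that no other construction works either, here or in any larger lattice of subspaces.

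\emph{Subspaces.} Consider Example 3 in dimension at least two, over any field. The diamond is the smallest case. Intersection and sum are compatible meets, by Remark 1 with $r=\pm\dim$. By Claim 4(iv), any surjective morphism is therefore a lattice homomorphism. The lattice is simple, so a nonconstant one is bijective, and it is an isomorphism because \eqref{form} holds on both sides. Hence the space is irreducible, and the sovereign strategy-proof social choice functions are exactly
\[
\bigcap_{i\in K}U_i\qquad\text{and}\qquad\sum_{i\in K}U_i,\qquad\varnothing\neq K\subseteq N,
\]
where $U_i$ is the top of voter $i$. By Theorem 2, only the dictatorships are coalitionally strategy-proof.

\emph{Classifications.} In Example 4 the distance is $r(x)+r(y)-2r(x\vee y)$, where $r$ counts blocks and $x\vee y$ is the finest common coarsening (Monjardet (1981)). So $\vee$ is a compatible meet. The graph is its own single Graham--Winkler factor (Appendix 2), and with at least four objects the lattice is not modular. By Theorem 4 of Appendix 2, the sovereign strategy-proof functions are then exactly the rules $\bigvee_{i\in K}x_i$ with $K\neq\varnothing$.

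\emph{Unique geodesics.} At the opposite extreme, a metric space in which any two points are joined by exactly one geodesic has no kite. By Lemma 1, Theorem 3 and Corollary 2, it admits an anonymous, sovereign and strategy-proof function if and only if it is a tree.

\section{Related literature and concluding remarks}

The closest general result is that of Nehring and Puppe (2007), which builds on Barber\`a, Sonnenschein and Zhou (1991) and Barber\`a, Mass\'o and Neme (1997). Their spaces are the finite ones that have a factorization into two-point spaces. In that case Theorem 1 and Corollary 1 give their characterization for the full domain, whereas they also treat rich subdomains. The contribution of Theorem 1 is to determine what happens in all other spaces.

Savaglio and Vannucci (2014) allow infinite distributive lattices, and Savaglio and Vannucci (2022) treat finite median semilattices. Here too the factors have two points. Lemma 1(ii)--(iii) adapts their monotonicity lemma, which goes back to Danilov (1994). Theorem 3 extends their characterization of chains, since a distributive lattice has a kite exactly when it is not a chain. By Remark 2 and Corollary 2, the range of an anonymous coalitionally strategy-proof voting rule is a tree. This yields their impossibility theorem without its neutrality assumption. Median algebras have convex intervals, so for voting rules the results apply to them on both preference domains.

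Vannucci (2016) gives a sufficient condition, and a weaker necessary one, for the equivalence of individual and coalitional strategy-proofness on unimodal domains in convex idempotent interval spaces. That class neither contains nor is contained in the present one. Barber\`a, Berga and Moreno (2010) give a sufficient condition on preference profiles. Yu (2026) finds the group strategy-proof tops-only rules for choosing a real interval. The statement on bridges in Theorem 4 resembles the theorem of Schummer and Vohra (2002) on networks with cycles, which concerns individual manipulation under distance-based preferences on a continuous network.

Chatterji and Mass\'o (2018) derive a semilattice from an anonymous, unanimous, tops-only and strategy-proof rule, and Bonifacio and Mass\'o (2020) study rules on the resulting domains. Oligarchic meets are familiar from Mirkin (1975) and Monjardet (1990), where the order is given and an independence axiom is imposed. In Theorem 1 both the order and the independence are conclusions.

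Several tools are borrowed. The proof of Lemma 1(i) uses the option sets of Barber\`a and Peleg (1990). Claim 2 collects standard properties of gates (Dress and Scharlau (1987), van de Vel (1993)), and Claim 3 is Birkhoff's subdirect decomposition argument. The semigroups that appear in Lemma 2 are the normal bands of Yamada and Kimura (1958); the point of that lemma is that the betweenness splits along with the semigroup. Lemma 4 is in the spirit of Jakub\'{\i}k's (1954) description of modular lattices with the same graph. Jia (2026) extracts a median structure from the option sets of three-voter rules in a Euclidean model, which is akin to one case in the proof of Theorem 1.

The results have some limits. For infinite spaces feasibility remains a condition on the family $(f_j)$, and no finite test is offered. Social choice functions that are neither sovereign nor tops-only are not covered. Nor is the much smaller domain in which voters rank outcomes by their distance from the top.

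\section{Appendix 1: Proofs}

Throughout, `insert' refers to Claim 1(i) and `antisymmetry' to Claim 1(ii). Terms may always be deleted from a bracket, and a bracket may be reversed.

\begin{proof}[Proof of Claim 1]
(i) Let $p\leq i<q\leq q'$, and apply (B3) three times. From $[x_i,y,x_{i+1}]$ and $[x_i,x_{i+1},x_q]$ we get $[x_i,y,x_q]$. From $[x_q,y,x_i]$ and $[x_q,x_i,x_p]$ we get $[x_p,y,x_q]$. From this and $[x_p,x_q,x_{q'}]$ we get $[y,x_q,x_{q'}]$. The remaining triples are symmetric or trivial.

(ii) Transitivity is part of (B3). If $[x,y,z]$ and $[x,z,y]$, then $[y,z,y]$, so $y=z$.

(iii) $I(x,y)$ is a down-set of $\leqslant_x$ with greatest element $y$. Rank it by a linear extension of $\leqslant_x$, with $x$ best, and rank its complement below it in the same way.
\end{proof}

\begin{proof}[Proof of Claim 2]
(i) For $a\in A$ we have $[a,g(a),a]$, so $g(a)=a$. If $[a,z,b]$ with $a,b\in A$, insert $g(z)$ on both sides of $z$. Then $[g(z),z,g(z)]$, so $z\in A$.

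(ii) Let $c\in A\cap B$ and $u=\gamma_B\gamma_A(x)$. Then $[\gamma_A(x),u,c]$, so $u\in A\cap B$ by convexity. Inserting $u$ in $[x,\gamma_A(x),c]$ gives $[x,u,c]$. Hence $u$ is the gate of $x$ in $A\cap B$, and by symmetry so is $\gamma_A\gamma_B(x)$.

(iii) If $y\in A$, insert $g(x)$ and $g(z)$ next to $y$. Suppose $[g(x),x,z]$, as is the case when $x\in A$. Inserting $y$ gives $[g(x),y,z]$. Inserting $g(y)$ before $y$ gives $[g(x),g(y),z]$. Finally insert $g(z)$ before $z$. The case $z\in A$ is symmetric.
\end{proof}

\begin{proof}[Proof of Claim 3]
Call a ternary relation a \emph{prebetweenness} if it satisfies (B1) and (B3), and if $x$ and $y$ are interchangeable in every triple whenever $(x,y,x)$ is in the relation. Identifying such points yields a space, the \emph{quotient}. The preimage of the betweenness of a space under any map is a prebetweenness, and so is the union of a chain of prebetweennesses.

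Let $t$ be a triple outside the betweenness of $X$. By Zorn's lemma there is a prebetweenness $B_t$ that is maximal among those containing the betweenness of $X$ and omitting $t$. The quotients $X_t$ form a factorization of $X$, and each has at least two points. In any factorization of $X_t$, some factor omits the image of $t$. The preimage in $X$ of the betweenness of that factor equals $B_t$ by maximality. So the map onto that factor is an isomorphism.
\end{proof}

\begin{proof}[Proof of Claim 4]
(i) Change the votes in $S$ to $a$ one at a time, and use transitivity of $\leqslant_a$.

(ii) It suffices to change one vote. Put $z=f(x)$ and $z'=f(y_i,x_{-i})$. Monotonicity gives $[x_i,z,z']$ and $[y_i,z',z]$. Inserting $z'$ in $[x_i,y_i,z]$ gives $[x_i,z',z]$, so $z=z'$.

(iii) Part (i) with $S=N$ shows that $f(a^N)$ is the gate of $a$ in $A$. Now apply (ii).

(iv) With $z,z'$ as in (ii), $\pi x_i=\pi y_i$ implies $[\pi x_i,\pi z,\pi z']$ and $[\pi x_i,\pi z',\pi z]$. Hence $\pi z=\pi z'$, and $f'$ is well defined. It is monotonic because $\pi$ is a surjective morphism.
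\end{proof}

\begin{proof}[Proof of Lemma 1]
(i) We write $P,Q$ for preferences. If a point of the range of a strategy-proof function is every voter's unique best point in that range, then it is selected. To see this, start from a profile at which it is selected and change one report at a time.

We first show that \emph{if $G:S_X^2\to X$ is strategy-proof and has a gated range $A$, then each set $O(P)=\{G(P,Q):Q\in S_X\}$ is gated.}

Let $P$ and $P'$ have the same top $x$, and put $a=\gamma_A(x)$. Then $a=G(P',P')\in O(P')$. Take $b\in O(P)$, and choose $Q$ with top $b$ whose upper contour set at $a$ is $I(b,a)$. Then $G(P,Q)=b$, while $z=G(P',Q)$ lies in $I(b,a)$. Inserting $z$ in $[x,a,b]$ gives $[x,z,b]$. Thus $z=b$, or else voter 1 would manipulate at $(P,Q)$. So $O(P)$ depends only on $x$, and we denote it by $O(x)$. Likewise the set $O'(y)$ of outcomes available to voter 1 depends only on the top $y$ of voter 2.

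Fix $x$, $y$ and a linear $P\in S_X$ with top $x$. For every $Q$ with top $y$, the outcome $G(P,Q)$ is the unique $P$-best point $z$ of $O'(y)$. This same $z$ is therefore $Q$-best in $O(x)$ for all such $Q$. By richness, $[y,z,b]$ for all $b\in O(x)$. Hence $O(x)$ is gated.

Now let $F$ be sovereign and strategy-proof, fix a profile $(P_1,\dots,P_n)$, and put
\[
A_k=\{F(P_1,\dots,P_k,Q,\dots,Q):Q\in S_X\},\qquad0\leq k<n.
\]
By the opening observation, $A_0=X$. For $1\leq k<n$ the function $G(P,Q)=F(P_1,\dots,P_{k-1},P,Q,\dots,Q)$ is strategy-proof, as one sees by changing the last reports one at a time. Its range is $A_{k-1}$, by the same observation. By induction $A_{n-1}$ is gated. So $F(P_1,\dots,P_n)$ is the gate in $A_{n-1}$ of the top of $P_n$, and depends on $P_n$ only through that top. The same holds for every voter.

(ii) If $[x_i,f(x),f(y)]$, then a voter with top $x_i$ weakly prefers $f(x)$ to $f(y)$. If not, richness provides a preference with top $x_i$ that ranks $f(y)$ strictly above $f(x)$. Apply this to the voters with $x_i\neq y_i$.

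(iii) A unimodal preorder with top $x$ also satisfies $z\succcurlyeq w$ whenever $[x,z,w]$. If $I(x,y)$ is convex, then the preorder with successive indifference classes $\{x\}$, $I(x,y)\smallsetminus\{x\}$ and $X\smallsetminus I(x,y)$ is unimodal. It can replace the order provided by richness.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Write the rule as a product $xy$. Monotonicity and idempotence give $[x,xy,y]$.

\emph{Step 1: identities.} The maps $x\mapsto ax$ and $x\mapsto xb$ are the gate maps of $aX$ and $Xb$. These sets share the point $ab$, so the maps commute by Claim 2(ii). Thus the product is associative, and $x\mapsto axa$ is the gate map of $aXa$.

Since $abX=ababX\subseteq abaX\subseteq abX$ and gates are unique, $abax=abx$. Symmetrically, $xaba=xba$. Hence $xaby=xabay=xbay$. Together with idempotence, this shows that \emph{the value of a word depends only on its first letter, its last letter and its set of letters.}

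Write $x\below y$ if $xyx=x$. If some product of letters of a word is $\below y$, then $y$ can be added to its set of letters without changing its value. It follows that $\below$ is a preorder in which $xy$ is a greatest lower bound of $x$ and $y$. Let $\approx$ be the associated equivalence. These rules will be used without further mention.

\emph{Step 2: four implications.}
\begin{gather}
[x,y,z]\ \Longrightarrow\ xz\below y\ \text{ and }\ [yxy,y,yzy];\label{a1}\\
[x,y,z],\ \ e\below x,y,z\ \Longrightarrow\ [xe,ye,ze];\label{a2}\\
[xe,ye,ze],\ \ e\below t\below x,y,z\ \Longrightarrow\ [xt,yt,zt];\label{a3}\\
[yxy,y,yzy],\ \ v\approx y\ \Longrightarrow\ [vxv,v,vzv].\label{a4}
\end{gather}

For \eqref{a1}, insert $xy$ to get $[x,xy,z]$, and then $xyz$ to get $[x,xyz,z]$. Since $xyz$ belongs to both $Xz$ and $xX$, we can insert $xz$ on both sides of it. So $xz=xyz\below y$. The second assertion is Claim 2(iii) for $yXy$.

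For \eqref{a2}, Claim 2(iii) for $Xz$ gives $[xz,yz,z]$. For $Xxz$ it then gives $[xz,yxz,zxz]$. The gate of $zxz$ in $xzX$ is $xz$, so $[xze,xz,zxz]$. Hence Claim 2(iii) applies to $Xe$ and gives $[xze,yxze,zxze]$, which is $[xe,ye,ze]$.

For \eqref{a3}, the gate of $xt$ in $Xe$ is $xe$, so $[xt,xe,ze]$ and hence $[xt,ye,ze]$. The set $ytX$ contains $ye$, and the gate of $xt$ in it is $yt$. Inserting $yt$ gives $[xt,yt,ze]$. The set $ztX$ contains $ze$, and the gate of $yt$ in it is $zt$. Inserting $zt$ gives $[xt,yt,zt]$.

For \eqref{a4}, the gate of $vxv$ in $yXy$ is $yxy$, so $[vxv,yxy,yzy]$. The gates of $yxy,y,yzy$ in $vXv$ are $vxv,v,vzv$. Apply Claim 2(iii).

\emph{Step 3: three relations.} Define
\begin{align*}
[x,y,z]_L&\iff[xe,ye,ze]\text{ for some }e\below x,y,z,\\
[x,y,z]_R&\iff[ex,ey,ez]\text{ for some }e\below x,y,z,\\
[x,y,z]_M&\iff xz\below y\text{ and }[yxy,y,yzy].
\end{align*}
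Each contains the betweenness of $X$, by \eqref{a1}, \eqref{a2} and left--right symmetry.

If the condition defining $L$ holds for $e$, and $t\below x,y,z$, then it holds for $et$ by \eqref{a2} and for $t$ by \eqref{a3}. So `some' may be replaced by `all'. Choosing one $e$ below all the points involved, we see that $L$ is a prebetweenness in the sense of the proof of Claim 3. Its quotient identifies $x$ with $x'$ when $xe=x'e$ for $e\below x,x'$. In particular it identifies $xy$ with $x$. Symmetrically, $R$ is a prebetweenness whose quotient identifies $xy$ with $y$.

The relation $M$ satisfies (B1). It depends only on $\approx$-classes, by Step 1 and \eqref{a4}. Moreover $[x,y,x]_M$ holds if and only if $x\approx y$, and the product induces a semilattice operation on $X/{\approx}$. It remains to prove that the three relations jointly imply $[x,y,z]$, and that $M$ satisfies (B3).

\emph{Step 4: the three relations imply $[x,y,z]$.} Since $xz\below y$, we may take $e=xz$ in $R$ and $L$. This gives $[xzx,xzy,xz]$ and $[xz,yxz,zxz]$. Start from $[x,xz,z]$, insert $xzx$ and $zxz$, and then use these two triples. The result is
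\[
[x,\ xzx,\ xzy,\ xz,\ yxz,\ zxz,\ z].
\]
Delete $xz$, and insert $b=(yxz)(xzy)$ between $xzy$ and $yxz$. Thus $[x,b,z]$. As $b\in yXy$, we obtain $[x,yxy,b,yzy,z]$. Delete $b$ and insert $y$.

\emph{Step 5: $M$ satisfies (B3).} Assume $[w,x,y]_M$ and $[w,y,z]_M$, so that $wy\below x$ and $wz\below y$. Put $w'=xwx$ and $z'=yzy$. Then
\[
xw'x=xwx,\qquad yw'y=ywy,\qquad yz'y=yzy.
\]
Hence $(w',x,y)$ and $(w',y,z')$ belong to $M$. They also belong to $L$, because $w'e=xe$ and $z'e=ye$ for $e\below w,x,y,z$. Likewise they belong to $R$. By Step 4, $[w',x,y]$ and $[w',y,z']$. By (B3) in $X$, $[w',x,z']$ and $[x,y,z']$. Put $c=xzx$ and $c'=xyzx$. Then \eqref{a1} gives
\begin{equation}\label{a5}
[w',x,c']\qquad\text{and}\qquad[yxy,y,yzy].
\end{equation}

The set $cX$ contains $c'$, and the gate of $x$ in it is $c$. Inserting $c$ gives $[w',c,c']$, and Claim 2(iii) for $cX$ gives $[cw',c,c']$. Since $wz\below y$, we have $cw'=c'w'$. So both ends of the last triple lie in the convex set $c'X$, whence $c\in c'X$. Therefore $xz\approx c\below c'\below y$, and consequently $c'=xzx$. Also $wz\below wy\below x$. Now \eqref{a5} yields $[w,x,z]_M$ and $[x,y,z]_M$.
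\end{proof}

For a compatible meet, $\dn x$ is gated with gate map $y\mapsto x\wedge y$. From this and \eqref{a1} we obtain
\begin{equation}\label{m}
p\leqslant u\leqslant q\ \Longrightarrow\ [p,u,q];\qquad
[u,v,w]\ \Longrightarrow\ u\wedge w\leqslant v\ \text{ and }\ [u\wedge v,v,v\wedge w].
\end{equation}
Since $\dn q$ is convex, it follows that $I(p,q)=\{u:p\leqslant u\leqslant q\}$ whenever $p\leqslant q$.

\begin{proof}[Proof of Lemma 3]
Let $[u,v,w]$ and put $s=(u\wedge v)\vee(v\wedge w)\leqslant v$. By \eqref{m} and convexity of $\dn s$, we have $u\wedge w\leqslant v\leqslant s$. Conversely, assume the right side of \eqref{form}. Insert $u\wedge v$ and $v\wedge w$ in $[u,u\wedge w,w]$, delete $u\wedge w$, and insert their join $v$.

Now let every $\dn x$ be distributive. Call $H\subseteq X$ \emph{prime} if it is an up-set closed under $\wedge$ and if $x\vee y\in H$ implies $x\in H$ or $y\in H$. By \eqref{form}, a prime set and its complement are convex, so its indicator function is a morphism.

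If $a\not\leqslant b$, the prime filter theorem gives a prime filter $P$ of $\dn a$ that contains $a$ but not $a\wedge b$. The set $H=\{x:x\wedge a\in P\}$ contains $a$ but not $b$. It is prime, since distributivity of $\dn(x\vee y)$ gives $(x\vee y)\wedge a=(x\wedge a)\vee(y\wedge a)$.

If $[u,v,w]$ fails, then $u\wedge w\not\leqslant v$ or $v\not\leqslant(u\wedge v)\vee(v\wedge w)$. In the first case some prime set contains $u$ and $w$ but not $v$. In the second case some prime set contains $v$ but neither $u$ nor $w$. So the nonconstant indicator functions of prime sets form a factorization.
\end{proof}

\begin{proof}[Proof of Lemma 4]
First note that if $t\leqslant v$, then $\{w:[w,v,t]\}$ is an up-set. Indeed, let $[w,v,t]$ and $w\leqslant w'$. By \eqref{m} we have $[w\wedge v,v,t]$, and inserting $w'\wedge v$ gives $[w'\wedge v,v,t]$. So $v$ can be inserted in $[w',w'\wedge v,t]$.

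Let $\sqsubseteq$ be the order of $\sqcap$, and put $D_x=\{u:u\leqslant x,\ u\sqsubseteq x\}$. By Claim 2(ii), both expressions in the lemma equal the gate of $y$ in $D_x$. Denote it by $x\cdot y$. This operation is idempotent, is a gate map in $y$, and satisfies $[x,x\cdot y,y]$. We must show that $[x,m,u]$, where $m=x\cdot y$ and $u=x'\cdot y$.

Put $v=x\cdot u$ and $t=v\wedge m$. By convexity $t\in D_x$, so $[u,v,t]$. From $t\leqslant v\leqslant x$ we get $[x,v,t]$, and hence $t=x\sqcap t\sqsubseteq v$ by \eqref{m}. Thus $\{w:[w,v,t]\}$ is an up-set for both orders. It contains $u$, and $u\sqsubseteq x'\wedge y\leqslant y$. Therefore $[y,v,t]$.

As $m$ is the gate of $y$ in $D_x$, it can be inserted before $v$, which gives $[m,v,t]$. But $[m,t,v]$ also holds, so $v=t\leqslant m\leqslant x$. Now insert $m$ in $[x,v,u]$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
The equivalence of (i) and (ii) follows from Lemma 1 and Claim 4(iii). Dictatorships, oligarchic meets and committee rules are idempotent and monotonic, so (iii) implies (ii). By Claim 4(iv), all the remaining assertions concern one irreducible space, which we now call $X$. By Lemmas 2 and 3 it has the following properties, and apart from $|X|\geq2$ no others will be used:

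(P1) every idempotent monotonic rule for two voters is a projection or a compatible meet;

(P2) if $X$ has a distributive compatible meet, then $|X|=2$.

Let $f$ be idempotent and monotonic. For $S\subseteq N$ put $x*_Sy=f(x^S,y^{N\smallsetminus S})$. By Claim 4(i), (P1) applies to this operation. Call $S$ \emph{null} if $*_S$ is the second projection. In that case $f(y_S,z^{N\smallsetminus S})=z$ for all $y_S$, because by Claim 4(ii) the votes in $S$ may all be replaced by the outcome. So subsets of null sets are null. The empty set is null, and $N$ is not.

\emph{Case 1: the null sets are closed under union.} Let $N\smallsetminus K$ be the largest null set. If $|K|=1$, then $f$ is a dictatorship. Let $|K|\geq2$. For $i\in K$ neither $\{i\}$ nor its complement is null, so $*_i=*_{\{i\}}$ is a compatible meet. For distinct $i,k\in K$ we have $x*_{N\smallsetminus\{k\}}y=y*_kx=x*_ky$. Claim 4(i) therefore gives $[x,x*_ky,x*_iy]$. Exchanging $i$ and $k$ and using antisymmetry, we see that all these meets coincide. Call the common one $\wedge$.

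Given a profile $x$, put $z=f(x)$ and $m=\bigwedge_{i\in K}x_i$. For $i\in K$, Claim 4(ii) gives $z=x_i*_iz$. Hence $z\leqslant m\leqslant x_i$, and so $[x_i,m,z]$. By Claim 4(ii) again, $z=f(m^K,x_{-K})=m$. Thus $f$ is an oligarchic meet.

\emph{Case 2: there are disjoint null sets $S,T$ whose union is not null.} We show that $|X|=2$. This suffices, since the idempotent monotonic rules on two points are the committee rules. Put
\[
g(x,y,z)=f(x^S,y^T,z^{N\smallsetminus(S\cup T)}),\qquad y\circ z=g(y,y,z).
\]
Then $g$ is monotonic, and $g(x,z,z)=z=g(z,y,z)$. By (P1), $\circ$ is the first projection or a compatible meet.

For $w=g(x,y,z)$, monotonicity in the second and first variables gives $[y,w,z]$ and $[y,y\circ z,w]$. Hence $w\in I(y\circ z,z)$. On the other hand, the range of $g(\cdot,y,z)$ is convex and contains $y\circ z$ and $z$. Therefore
\begin{equation}\label{g}
g(\cdot,y,z)\text{ is the gate map of }I(y\circ z,z).
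\end{equation}

If $\circ$ is a compatible meet, denote it by $\wedge$. If it is the first projection, then all intervals are gated by \eqref{g}. In that case fix $o\in X$ and put $x\wedge y=g(x,y,o)$. This operation is idempotent and monotonic, and $x\wedge o=o=o\wedge x$. So it is not a projection, and by (P1) it is a compatible meet. In both cases $I(p,q)$ is gated whenever $p\leqslant q$.

Let $x,p\leqslant q$, and let $t$ be the gate of $x$ in $I(p,q)$. Then $p\leqslant t$, and $[x,t,q]$ gives $x\leqslant t$. If $u$ is an upper bound of $x$ and $p$, then $u\wedge q\in I(p,q)$, so $[x,t,u\wedge q]$ and $t\leqslant u$. Hence $t=x\vee p$, and $[x,t,p]$. It remains to check that each lattice $\dn q$ is distributive.

Suppose that $\circ$ is the first projection. Let $x\wedge y=x\wedge y'$ and $x\vee y=x\vee y'$ in $\dn q$. The convex set $I(x,y)$ contains $x\wedge y$ and $x\vee y$, and hence $y'$. Likewise $y\in I(x,y')$, so $y=y'$. This cancellation law implies distributivity (Birkhoff (1967)).

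Suppose instead that $\circ=\wedge$. Since $I(y\wedge z,z)\subseteq\dn z$, the points $x$ and $x\wedge z$ have the same gate in that interval, by Claim 2(ii). Thus $g(x,y,z)=(x\wedge z)\vee(y\wedge z)$. Let $x,y,u\leqslant q$. The gate map $g(x,y,\cdot)$ fixes $x\vee y$ and $x\wedge y\wedge u$. By convexity it fixes $u\wedge(x\vee y)$, which says that $u\wedge(x\vee y)=(x\wedge u)\vee(y\wedge u)$.

In both cases (P2) gives $|X|=2$.

\emph{The number of compatible meets.} Let $\wedge$ and $\sqcap$ be compatible meets, and apply (P1) to the operation $x\cdot y$ of Lemma 4. It is not the second projection, because $x\cdot y\leqslant x$. If it is commutative, then $x\cdot y\leqslant x\wedge y$, while $[x,x\cdot y,y]$ gives the reverse inequality. So it equals $\wedge$, and by symmetry it equals $\sqcap$.

If it is the first projection, then both absorption laws hold. So $X$ is a lattice with meet $\wedge$ and join $\sqcap$, and $\sqcap$ is determined by $\wedge$. For $p\leqslant q$ the gate maps $x\mapsto p\sqcap x$ and $x\mapsto q\wedge x$ have intersecting ranges. They therefore commute, which is the modular law. Finally $[x,x\sqcap y,y]$, so Lemma 3 gives \eqref{form}.
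\end{proof}

\begin{proof}[Proof of Corollary 1]
The argument is that of Nehring and Puppe (2007). Say that $H$ wins at $x$ if $\{i:x_i\in H\}\in\mathcal W_H$. The issues of a factor separate its points and are closed under complements. So feasibility means that at each profile the winning issues have a common point.

If they have none at $x$, take a minimal subfamily with empty intersection. The coalitions $S_l=\{i:x_i\in H_l\}$ then have no common member. Conversely, let $H_l$ and $S_l$ violate the condition. For each $i$ choose $l$ with $i\notin S_l$, and by minimality choose $x_i\in\bigcap_{l'\neq l}H_{l'}$. Then all the $H_l$ win at $x$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
If two factors have distinct dictators, then all pairs of their points occur in $X$, so they cross. The condition of the theorem is therefore equivalent to the following two:

(a) every factor with more than two points has a dictator;

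(b) any two crossing factors have a common dictator.

\noindent We use the criterion of Lemma 1(ii) throughout.

\emph{Necessity of (a).} Let $f_j$ be an oligarchic meet with oligarchy $K$. Suppose that $a,b\in X_j$ are incomparable and have an upper bound $w$. Let one member of $K$ vote for a point over $a$, and all other voters for a point over $b$. The outcome lies over $a\wedge b$. By \eqref{m}, neither $[a,a\wedge b,w]$ nor $[b,a\wedge b,w]$ holds. So a unanimous switch to a point over $w$ violates the criterion. Hence each $\dn w$ is a chain. The meet is then distributive, and (P2) gives $|X_j|=2$.

\emph{Necessity of (b).} Let $j$ and $k$ cross, and label a witnessing set as $\{0,1\}^2$. Consider votes that lie over its corners. By (a), the outcome then also lies over a corner.

Let $S$ vote over one corner and $N\smallsetminus S$ over the opposite one. Suppose that the outcome lies over a third corner, and let everybody switch to the fourth. For each voter there is then a factor in which her original vote equals the new outcome and differs from the old one. This violates the criterion. So $S$ gets its way in factor $j$ exactly when it does in factor $k$, whichever corner it votes for. It follows that one family $\mathcal W$ consists of the coalitions that get their way, for both values and in both factors.

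Suppose that $S,T\notin\mathcal W$ are disjoint and $S\cup T\in\mathcal W$. Let $S$ vote over $(1,0)$, $T$ over $(0,1)$, and the others over $(0,0)$. The outcome lies over $(0,0)$. If $S\cup T$ switches to $(1,1)$, the outcome moves there, which again violates the criterion. Since $N\in\mathcal W$, it follows that $\mathcal W$ contains a singleton. Its member is the dictator of $f_j$ and $f_k$.

\emph{Sufficiency.} Assume the condition. Then all the dictatorial factors have the same dictator $i_0$. Call the other factors \emph{free}. Each free factor has two points and crosses no other.

Suppose that $x\neq y$ violate the criterion. Put $z=f(x)$, $w=f(y)$, $C=\{i:x_i\neq y_i\}$ and $H_j=\{u\in X:\pi_ju\neq\pi_jz\}$. For each $i\in C$ choose a factor $j(i)$ in which the image of $(x_i,z,w)$ fails to be a betweenness triple. Then $x_i,w\in H_{j(i)}$. Let $J'=\{j(i):i\in C\}$.

We claim that $H_j$ and $H_k$ are comparable by inclusion whenever $j,k\in J'$ and $j$ is free. If $k$ is free and they are incomparable, then $z$, $w$ and one point from each set difference show that $j$ and $k$ cross. Let $k$ be dictatorial. As $f_j$ is not the dictatorship of $i_0$, the other voters can enforce some $p\in X_j$, whatever $i_0$ votes. So $p$ occurs together with every point of $X_k$. Since $j$ and $k$ do not cross, the other point $p'$ of $X_j$ occurs with only one point of $X_k$. If $p'=\pi_jz$, this gives $H_k\subseteq H_j$. If $p'=\pi_jw$, it gives $H_j\subseteq H_k$. The claim follows.

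If $k\in J'$ is dictatorial, then $\pi_kx_{i_0}=\pi_kz\neq\pi_kw=\pi_ky_{i_0}$, so $i_0\in C$. The factor $j(i_0)$ is free, because $x_{i_0}$ agrees with $z$ in all dictatorial factors. Since $x_{i_0}\in H_{j(i_0)}\smallsetminus H_k$, the claim gives $H_k\subseteq H_{j(i_0)}$.

Thus $J'$ contains a free factor. Let $H_j$ be the largest of the finitely many sets attached to free factors in $J'$. It contains $H_k$ for all $k\in J'$, so $\pi_jx_i=\pi_jw$ for all $i\in C$. Every voter who supports $\pi_jw$ at $y$ therefore supports it at $x$. The committee rule $f_j$ then gives $\pi_jz=\pi_jw$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem 3]
$(i)\Rightarrow(ii)$ The four points of a kite are distinct, by (B2) and antisymmetry. Order them as a Boolean square with bottom $p$ and top $q$. The three defining triples show that the meet is compatible on this subspace, so $x_1\wedge x_2$ is strategy-proof there. It selects $p$ at the votes $(a,b)$ and $q$ at the votes $(q,q)$. By antisymmetry neither $[a,p,q]$ nor $[b,p,q]$ holds. So the rule is not coalitionally strategy-proof.

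$(ii)\Rightarrow(i)$ Subspaces inherit (ii), so it suffices to treat $X$. We prove the following by induction on $|C|\geq1$:

\emph{If $h:X^C\to X$ is monotonic, $z=h(x)$, and $w$ is in the range of $h$, then $[x_i,z,w]$ for some $i\in C$.}

This gives the criterion of Lemma 1(ii), by fixing the votes that do not change. The case $|C|=1$ is monotonicity.

Let $|C|\geq2$, and let $A_i$ be the range of $h$ when the vote of $i$ is fixed at $x_i$. It contains $z$. By Claim 4(iii) it is gated, and the gate of $w$ in it is $w_i=h(x_i,w^{C\smallsetminus\{i\}})$. Since $h(w^C)=w$, we have $[x_i,w_i,w]$.

For $i\neq k$ let $p$ be the gate of $w$ in $A_i\cap A_k$. By Claim 2(ii), it is also the gate of $w_i$ in $A_k$. Hence $[p,w_i,w]$, $[p,w_k,w]$ and $[w_i,p,w_k]$. As there is no kite, $p\in\{w_i,w_k\}$. So the points $w_i$ are totally ordered by $\leqslant_w$. Let $w_k$ be the least one.

Apply the induction hypothesis to $w_k$, with the vote of $k$ fixed at $x_k$. It gives $i\neq k$ with $[x_i,z,w_k]$. From $[w,w_k,w_i]$ and $[w,w_i,z]$ we get $[w_k,w_i,z]$. Inserting $w_i$ gives $[x_i,z,w_i]$, and together with $[x_i,w_i,w]$ this yields $[x_i,z,w]$.
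\end{proof}

\begin{proof}[Proof of Corollary 2]
Let $X$ be a tree. If $m$ and $m'$ are medians of $a,b,c$, we may assume $[a,m,m']$. Then $[m,m',b]$ and $[m,m',c]$, so $[b,m',m,m',c]$ and $m=m'$. Fix $o\in X$ and let $x\wedge y$ be the median $m$ of $o,x,y$. Every $u\in I(o,y)$ lies in $I(o,m)$ or in $I(m,y)$, and in either case $[x,m,u]$. So $x\wedge y$ is the gate of $x$ in $I(o,y)$. Thus $\wedge$ is commutative, idempotent and monotonic, and it is associative by Step 1 of Lemma 2. The rule $\bigwedge_{i\in N}x_i$ is anonymous, sovereign and strategy-proof. A tree has no kite, since $a$ and $b$ would be incomparable in $I(p,q)$. So Theorem 3 applies.

Conversely, let $f$ be anonymous, sovereign and coalitionally strategy-proof. No factor has a dictator. By Theorem 2, all factors have two points and no two of them cross.

Suppose that $x,y\in I(a,b)$ are $\leqslant_a$-incomparable. Then one factor separates $\{a,y\}$ from $\{x,b\}$, and another separates $\{a,x\}$ from $\{y,b\}$. These two cross, which is impossible.

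Suppose that $u,v,w$ have no median. Then none of them lies between the other two, so each is separated from the other two by some factor. Consider profiles in $\{u,v,w\}^N$. Say that $u$ \emph{wins} if the outcome agrees with $u$ in some factor that separates $u$ from $v$ and $w$. By anonymity, this happens exactly when $u$ has at least $q_u$ votes, for some $q_u\in\{1,\dots,n\}$. Define $q_v$ and $q_w$ in the same way.

Two points cannot both win, since $u,v,w$ and the outcome would then exhibit crossing factors. If no point wins, the outcome is a median. So exactly one point wins at each profile. Profiles that use only two points give
\[
q_u+q_v=q_u+q_w=q_v+q_w=n+1 .
\]
Hence $n$ is odd and each quota equals $(n+1)/2\geq2$. But then no point wins when the numbers of votes are $(n-1)/2$, $(n-1)/2$ and $1$, a contradiction.
\end{proof}

\section{Appendix 2: Graphs and their canonical factors}

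Let $X$ be a finite connected graph with at least two vertices. Edges $ab$ and $a'b'$ are \emph{related} if
\[
d(a,a')+d(b,b')\neq d(a,b')+d(b,a').
\]
Let $E_1,\dots,E_m$ be the \emph{classes} of the transitive closure of this relation. Let $X_j$ be the graph whose vertices are the components of $X-E_j$, two of them being adjacent if an edge of $E_j$ joins them. Let $\pi_j:X\to X_j$ be the natural map.

\medskip
\noindent\textbf{Graham and Winkler's Theorem} (Graham and Winkler (1985)). \emph{For all vertices $x,y$ one has $d(x,y)=\sum_jd(\pi_jx,\pi_jy)$, and each graph $X_j$ has a single class.}
\medskip

So $(\pi_j)$ is a factorization, and it is computable in polynomial time. Its factors need not be irreducible in the sense of Definition 4, but they serve equally well. Recall that a \emph{bridge} is an edge that lies on no cycle.

\begin{theorem}
Let $X$ be a finite connected graph with at least two vertices.

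(i) Theorems 1 and 2 and Corollary 1 hold with the Graham--Winkler factors in place of irreducible ones.

(ii) A sovereign strategy-proof function is coalitionally strategy-proof if and only if there is a voter whose top is joined to the outcome, at every profile, by a possibly empty path of bridges.
\end{theorem}

\begin{proof}
(i) It suffices to verify (P1) and (P2) for a graph $X$ with a single class.

\emph{(P1).} We use the notation of the proof of Lemma 2. Let $e$ be the product of all the vertices, so that $e\below x$ for all $x$. The ends $a,b$ of an edge form an interval, which is closed under the product. Give the edge type $L$ if $ab=a$ and $ba=b$, type $R$ if $ab=b$ and $ba=a$, and type $M$ if $ab=ba$. By Step 1, $ae=be$ unless the type is $L$, $ea=eb$ unless it is $R$, and $a\approx b$ unless it is $M$. The three quotients separate points, so each of them separates the ends of the edges of its own type.

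A gate map $g$ does not increase distances. Indeed,
\[
2d(g(x),g(y))=\big(d(x,g(y))-d(y,g(y))\big)+\big(d(y,g(x))-d(x,g(x))\big)\leq2d(x,y).
\]
By \eqref{a2}, the gate map $x\mapsto xe$ is also a morphism. Hence every shortest path from $x$ to $y$ has exactly $d_L(x,y)=d(xe,ye)$ edges of type $L$. Likewise it has $d_R(x,y)=d(ex,ey)$ edges of type $R$.

Insertion in $[x,xy,y]$ gives $[x,xyx,yxy,y]$. The points $xyx$ and $yxy$ have the same image in $X/{\approx}$, so a shortest path between them has no edge of type $M$. Its length is therefore $d_L(x,y)+d_R(x,y)$. Thus
\[
d=d_L+d_R+d_M,\qquad\text{where }d_M(x,y)=d(x,xyx)+d(y,yxy).
\]
If $x\approx v$, then the gate maps of $vXv$ and $xXx$ carry the pairs $(x,xyx)$ and $(v,vyv)$ to each other, and $yxy=yvy$. So $d_M$ depends only on $\approx$-classes.

Each summand $d_T$ is thus unchanged when one of its arguments moves along an edge of type other than $T$. It follows that edges of different types are unrelated. So all edges have the same type, two of the three quotients are single points, and the third is isomorphic to $X$. This proves (P1).

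\emph{(P2).} Let $\wedge$ be distributive. Lemma 3 gives a morphism $\pi$ onto the two-point space. Take any edge whose ends $a,b$ satisfy $\pi a\neq\pi b$. Since $a\wedge b\in\{a,b\}$, we may assume $b<a$. For each $x$, the point $(x\wedge a)\vee b$ is $a$ or $b$, and \eqref{form} gives $[x,a,b]$ or $[x,b,a]$ accordingly. In the first case $\pi x=\pi a$, and in the second $\pi x=\pi b$.

So $d(x,b)-d(x,a)$ equals $1$ on one fibre of $\pi$ and $-1$ on the other. The edge is therefore related exactly to the edges that join the two fibres. As there is a single class, all edges join the two fibres. The fibres are convex, hence connected, so they are single points.

(ii) An edge changes only the coordinate of its own class, and a shortest path from $x$ to $y$ has exactly $d(\pi_jx,\pi_jy)$ edges in $E_j$.

A bridge is related to no other edge, and edges on opposite sides of it are unrelated. So a bridge forms a class, its factor has two points, and every other $\pi_k$ is constant on one of its sides. That factor crosses no other.

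Any other class $E_j$ has at least two edges, since $X-E_j$ is disconnected. If $|X_j|=2$, take distinct edges $ab,a'b'\in E_j$ with $\pi_ja=\pi_ja'$. Then $a\neq a'$, for otherwise $b$ and $b'$ would have the same coordinates. So $\pi_ka\neq\pi_ka'$ for some $k\neq j$, and the four ends show that $j$ and $k$ cross.

By Theorem 2, coalitional strategy-proofness therefore means that one voter dictates all the factors that do not come from bridges. This is the stated condition.
\end{proof}

It remains to check that the graph of partitions used in Section 4 has a single class. The graph is bipartite, so opposite edges of a four-cycle are related. Every edge joins some $x$ to $x\vee\alpha$, where $\alpha$ is an atom of the partition lattice. If $x$ covers $x'$, then $x',x,x\vee\alpha,x'\vee\alpha$ is a four-cycle. Hence every edge is in the class of an edge that joins the finest partition to an atom. Two atoms that merge overlapping pairs of objects lie in a diamond with the finest partition as its bottom, and the six edges of a diamond are in one class. Any two atoms are linked by a sequence of such overlaps.

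\end{document}
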